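# Density estimation for associated sampling: short proofs and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oliveira stated a central limit theorem for the kernel density estimator of an associated sample whose two-dimensional distributions may charge the diagonal. We show that this theorem is false, once a misprint that makes its hypotheses contradictory is corrected. For every bounded kernel and every bandwidth with $h_n\to0$ and $nh_n\to\infty$, there is a strictly stationary associated sequence that satisfies his distributional assumptions and for which the estimator is not asymptotically normal. We give a short proof of the theorem under one additional hypothesis: the quadrant covariances at lags beyond $q$ have sum $o(1/q)$. This rate cannot be relaxed to $\omega(q)/q$ with $\omega$ increasing slowly to infinity. We also prove the two consistency theorems of the same paper, at full strength, in a few lines and without using association.

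## 1 Introduction

For independent observations, the kernel estimator of a density is asymptotically normal under the bandwidth conditions $h_n\to0$ and $nh_n\to\infty$ (Parzen [16]). Extensions to strongly mixing samples are due, among others, to Robinson [17], to Bosq, Merlevède and Peligrad [3] and to El Machkouri [5]. For associated samples, consistency was studied by Roussas [18] and by Bagai and Prakasa Rao [1]. Asymptotic normality was obtained by Roussas [19] and Lin [10] and, within the theory of weak dependence, by Doukhan and Louhichi [4] and Bardet et al. [2]. These central limit theorems impose a rate of decay on the dependence.

Oliveira [14] allowed ties between observations, which occur for instance in moving minima. He replaced the rate of decay by conditions on the densities of the pairs $(X_j,X_l)$, on and off the diagonal. His main result, Theorem 4.5 of [14], asserts asymptotic normality for kernels of bounded variation. Its proof writes $K=K_1-K_2$ with $K_1,K_2$ monotone, and Lemma 4.3 there bounds an error by a multiple of $\int(K_1+K_2)^2$. This integral is infinite, because a nonconstant monotone function on the line is never square integrable.

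The gap cannot be closed: **Theorem 4.5 of [14] is false, so it has no proof at full strength.** Section 5 gives a stationary counterexample for every admissible kernel and bandwidth. Section 4 proves the conclusion under the hypotheses of [14] together with a decay condition, called (C) below. The proof has one blocking step, and it needs neither $h_{n+1}/h_n\to1$ nor a truncation inequality. The counterexample also shows that (C) is close to optimal. The consistency statements of [14], Theorems 3.1 and 3.2, are correct, and Section 3 proves them under weaker hypotheses.

Several of the tools are borrowed. The sandwich argument of Section 3 is the one familiar from Etemadi's proof of the strong law [7]. Section 4 uses Bernstein blocks and an inequality of Newman [13]. Separating the lags at $o(1/h_n)$ is standard under strong mixing [3, 5, 17], and (C) is an analogue for pairs of the conditions used there; see also Longla, Peligrad and Sang [11]. The ties in Section 5 come from a common shock, as in Marshall and Olkin [12]. An earlier counterexample to a central limit theorem under association, for ordinary partial sums, is due to Herrndorf [8]. We know of no earlier correction of [14].

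## 2 Notation, assumptions and preliminaries

Let $X_1,X_2,\ldots$ have a common density $f$. The sequence is *associated* if any two bounded, coordinatewise nondecreasing functions of finitely many of its terms have nonnegative covariance. Throughout, $K$ is a bounded probability density, $0<h_n\to0$, and

$$\widehat f_n(x)=\frac1{nh_n}\sum_{j=1}^nK\Big(\frac{x-X_j}{h_n}\Big),\qquad T_n(x)=\sqrt{nh_n}\,\big(\widehat f_n(x)-\mathbb E\widehat f_n(x)\big).$$

The letter $C$ denotes constants that may change from line to line. The first three assumptions are those of [14].

**(D)** For all $j,l$, the law of $(X_j,X_l)$ is the sum of a measure with a bounded density $g_{1,j,l}(s,t)$ on $\mathbb R^2$ and a measure $g_{2,j,l}(t)\,dt$ on the diagonal $\{(t,t)\}$, with $g_{2,j,l}$ bounded and continuous.

**(A)** The averages $\frac1n\sum_{j,l\le n}|g_{1,j,l}-f\otimes f|$ converge uniformly to a bounded function. The averages $\frac1n\sum_{j,l\le n}g_{2,j,l}$ converge uniformly to a bounded continuous function $g_2$.

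**(B)** For each $k$, as $m\to\infty$, the averages
$$\frac1{mk}\sum_{b=1}^m\ \sum_{j,l=(b-1)k+1}^{bk}g_{2,j,l}$$
converge uniformly to a bounded continuous function $g_{2,k}$. Moreover, $g_{2,k}\to g_2$ uniformly as $k\to\infty$.

Taking $j=l$ in (D) shows that we may take $f=g_{2,j,j}$, which is bounded and continuous. We put $\sigma^2(x)=g_2(x)\int K^2$.

Assumption (B) combines conditions (5) and (7) of [14]. There the factor is printed as $1/m$. That would give $g_{2,k}\ge kf$, so that no sequence could satisfy the hypotheses. The factor $1/(mk)$ is the one used in the proof of Lemma 4.3 of [14].

Theorem 4.5 of [14] asserts that $T_n(x)$ converges in distribution to $N(0,\sigma^2(x))$ under the following hypotheses:

- the sequence is associated and satisfies (D), (A) and (B);
- $K$ is a difference of bounded monotone functions and vanishes at infinity;
- $nh_n\to\infty$ and $h_{n+1}/h_n\to1$.

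To state the assumption that we add, set

$$\alpha_{j,l}=\sup_{s,t}\big|\mathbb P(X_j\le s,X_l\le t)-\mathbb P(X_j\le s)\,\mathbb P(X_l\le t)\big|,\qquad \Lambda(q)=\sup_n\frac1n\sum_{j,l\le n,\ |j-l|>q}\alpha_{j,l}.$$

**(C)** $q\Lambda(q)\to0$ as $q\to\infty$.

For a stationary sequence, (C) holds if $\sum_j j\,\alpha_{1,1+j}<\infty$. It is trivially true for $m$-dependent sequences, such as the moving minima that motivate [14].

Given $x$, $n$ and $h>0$, write $\zeta_j=(nh)^{-1/2}K((x-X_j)/h)$.

**LEMMA 2.1.** *Assume (D) and (A). For every $P\subset\{1,\ldots,n\}^2$,*

$$\sum_{(j,l)\in P}|\mathrm{Cov}(\zeta_j,\zeta_l)|\le Ch+C\sup_t\frac1n\sum_{(j,l)\in P}g_{2,j,l}(t)\le C(h+1),\tag{1}$$

*with $C$ independent of $x,n,h,P$. Moreover, $\mathrm{Var}\,T_n(x)\to\sigma^2(x)$.*

*Proof.* By (D) and a change of variables,

$$\mathrm{Cov}(\zeta_j,\zeta_l)=\frac hn\iint K(u)K(v)\,(g_{1,j,l}-f\otimes f)(x-hu,x-hv)\,du\,dv+\frac1n\int K^2(u)\,g_{2,j,l}(x-hu)\,du.\tag{2}$$

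Both averages in (A) are bounded uniformly in $n$, which gives (1). For the last claim, take $h=h_n$ and sum (2) over $j,l\le n$. The first terms contribute $O(h_n)$. The second terms tend to $\sigma^2(x)$ by (A) and dominated convergence. □

## 3 Consistency of the estimator

Association is not assumed in this section. Put

$$S(n,h)=\sum_{j=1}^nK\Big(\frac{x-X_j}h\Big),\qquad Z(n,h)=\frac{S(n,h)}{nh}.$$

By the continuity and boundedness of $f$, and by (1),

$$\mathbb EZ(n,h)=\int K(u)f(x-hu)\,du\xrightarrow[h\to0]{}f(x),\qquad \mathrm{Var}\,Z(n,h)\le\frac{C(h+1)}{nh}.\tag{3}$$

**THEOREM 3.1.** *Assume (D), (A) and $nh_n\to\infty$. Then $\widehat f_n(x)\to f(x)$ in probability for every $x$.*

*Proof.* Apply (3) to $\widehat f_n(x)=Z(n,h_n)$. □

**THEOREM 3.2.** *Assume (D) and (A). Suppose that $K(\lambda u)$ is nonincreasing in $\lambda>0$ for each $u$, and that*
$$h_n\searrow0,\qquad\sum_m\frac1{m^2h_{m^2}}<\infty,\qquad\frac{h_{(m+1)^2}}{h_{m^2}}\to1.$$
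*Then $\widehat f_n(x)\to f(x)$ almost surely for every $x$.*

*Proof.* The function $S(n,h)$ is nondecreasing in both arguments. Hence, for $m^2\le n\le(m+1)^2$,

$$\rho_m\,Z\big(m^2,h_{(m+1)^2}\big)\le\widehat f_n(x)\le\rho_m^{-1}Z\big((m+1)^2,h_{m^2}\big),\qquad \rho_m=\frac{m^2h_{(m+1)^2}}{(m+1)^2h_{m^2}}\to1.$$

By (3), both $Z$ terms have means tending to $f(x)$ and variances $O(1/(m^2h_{m^2}))$, which are summable. By Chebyshev's inequality and the Borel–Cantelli lemma, both tend to $f(x)$ almost surely. □

## 4 Asymptotic normality under a decay condition

In this section $h=h_n$, so that $T_n(x)=\sum_{j\le n}(\zeta_j-\mathbb E\zeta_j)$. For disjoint intervals of integers $I_1,I_2,\ldots$ in $\{1,\ldots,n\}$, which may depend on $n$, write

$$N_b=\sum_{j\in I_b}\zeta_j,\qquad Y_b=N_b-\mathbb EN_b.$$

The first lemma gives Lindeberg's condition for blocks of length $o(1/h)$. The idea is that a block sum can be large only through products of terms that are far apart.

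**LEMMA 4.1.** *Assume (D), (A), (B) and $nh_n\to\infty$. Suppose the intervals have length at most $\ell_n$, where $\ell_nh_n\to0$. Then, for every $\varepsilon>0$,*
$$\sum_b\mathbb E\big[Y_b^2\,\mathbf 1_{\{|Y_b|>\varepsilon\}}\big]\to0.$$

*Proof.* Fix $k$. We have $0\le\zeta_j\le C/\sqrt{nh}$ and $\mathbb E\zeta_j\le C\sqrt{h/n}$, so $\mathbb EN_b\le C\ell_nh/\sqrt{nh}\to0$. Thus, for large $n$, the event $|Y_b|>\varepsilon$ implies $\varepsilon<Y_b\le N_b$. On this event, again for large $n$,

$$\sum_{j,l\in I_b,\ |j-l|<k}\zeta_j\zeta_l\le\frac{2kC}{\sqrt{nh}}\,N_b\le\frac12N_b^2.$$

Therefore
$$Y_b^2\,\mathbf 1_{\{|Y_b|>\varepsilon\}}\le2\sum_{j,l\in I_b,\ |j-l|\ge k}\zeta_j\zeta_l.$$

At most $n\ell_n$ pairs lie in a common interval, and each has $\mathbb E\zeta_j\,\mathbb E\zeta_l\le Ch/n$. So (1) gives

$$\sum_b\mathbb E\big[Y_b^2\,\mathbf 1_{\{|Y_b|>\varepsilon\}}\big]\le C\ell_nh+Ch+C\sup_t\frac1n\sum_{j,l\le n,\ |j-l|\ge k}g_{2,j,l}(t).$$

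Two indices at distance at least $k$ never lie in the same block of (B), and $g_{2,j,l}\ge0$. Rounding $n$ up to a multiple of $k$ and using (A) and (B), we bound the upper limit of the right side by $C\|g_2-g_{2,k}\|_\infty$. Now let $k\to\infty$. □

The second lemma is a form of Newman's inequality [13, Theorem 16], whose proof we include. It is the only place in this section where association is used.

**LEMMA 4.2.** *Let $(X_j)$ be associated, and let $\psi$ have total variation $v<\infty$. Let $Y_b=\sum_{j\in I_b}(\psi(X_j)-\mathbb E\psi(X_j))$ and*
$$\delta=v^2\sum_{a<b}\ \sum_{j\in I_a,\,l\in I_b}\alpha_{j,l}.$$
*Then, for real $t$,*

$$\sum_{a<b}|\mathrm{Cov}(Y_a,Y_b)|\le\delta,\qquad\Big|\mathbb Ee^{it\sum_bY_b}-\prod_b\mathbb Ee^{itY_b}\Big|\le4t^2\delta.$$

*Proof.* Say that $\bar F$ dominates $F$ if $\bar F+F$ and $\bar F-F$ are nondecreasing functions of the $X_j$. If also $\bar G$ dominates $G$, association gives

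$$0\le\mathrm{Cov}(\bar F+F,\bar G\pm G)+\mathrm{Cov}(\bar F-F,\bar G\mp G)=2\,\mathrm{Cov}(\bar F,\bar G)\pm2\,\mathrm{Cov}(F,G).$$

Hence $|\mathrm{Cov}(F,G)|\le\mathrm{Cov}(\bar F,\bar G)$. Since $|t|\bar F$ dominates $\cos tF$ and $\sin tF$, we also get
$$\big|\mathbb Ee^{it(F+G)}-\mathbb Ee^{itF}\,\mathbb Ee^{itG}\big|\le4t^2\,\mathrm{Cov}(\bar F,\bar G).$$

Let $\bar\psi(s)$ be the variation of $\psi$ on $(-\infty,s]$. Then $\bar Y_b=\sum_{j\in I_b}\bar\psi(X_j)$ dominates $Y_b$. Splitting off one $Y_b$ at a time proves both inequalities with $\sum_{a<b}\mathrm{Cov}(\bar Y_a,\bar Y_b)$ in place of $\delta$.

Finally, $\bar\psi=\int_0^v\mathbf 1_{\{\bar\psi>y\}}\,dy$, the sets $\{\bar\psi>y\}$ are half-lines, and the $X_j$ have no atoms. Hence $\mathrm{Cov}(\bar\psi(X_j),\bar\psi(X_l))\le v^2\alpha_{j,l}$. □

**THEOREM 4.3.** *Let $(X_j)$ be associated and satisfy (D), (A), (B) and (C). If $K$ has bounded variation and $nh_n\to\infty$, then $T_n(x)$ converges in distribution to $N(0,\sigma^2(x))$ for every $x$.*

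*Proof.* For fixed $m$ and $q=\lceil1/(m^2h)\rceil$, we have $mqh\le1/m+mh$ and $\Lambda(q)/h\le m^2q\Lambda(q)\to0$. Letting $m=m_n\to\infty$ slowly enough, we obtain

$$mqh\to0,\qquad\Lambda(q)/h\to0.$$

Cut $\{1,\ldots,n\}$ into consecutive intervals of length $q$, the last possibly shorter, and colour them periodically with $m$ colours. By (1), the set $J$ of indices of some colour satisfies
$$\sum_{j\in J}\sum_{l\le n}|\mathrm{Cov}(\zeta_j,\zeta_l)|\le C/m.$$

The complement of $J$ consists of intervals $I_b$ of length at most $mq$, at mutual distance greater than $q$. The last display shows that $T_n(x)-\sum_bY_b\to0$ in $L^2$.

Apply Lemma 4.2 with $\psi=(nh)^{-1/2}K((x-\cdot)/h)$. Here $v^2\le C/(nh)$, so $\delta\le C\Lambda(q)/h\to0$. Together with Lemma 2.1, this gives

$$\sum_b\mathrm{Var}\,Y_b\to\sigma^2(x),\qquad \mathbb Ee^{itT_n(x)}-\prod_b\mathbb Ee^{itY_b}\to0.$$

By Lemma 4.1 and Lindeberg's theorem for independent summands, the product tends to $e^{-t^2\sigma^2(x)/2}$. □

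The same argument gives the corrected form of Theorem 4.6 of [14].

**THEOREM 4.4.** *Under the assumptions of Theorem 4.3, for distinct $x_1,\ldots,x_s$, the vector $(T_n(x_1),\ldots,T_n(x_s))$ converges in distribution to a centred Gaussian vector with covariance matrix $\mathrm{diag}(\sigma^2(x_1),\ldots,\sigma^2(x_s))$.*

*Proof.* By the Cramér–Wold device, it suffices to treat $\sum_i\lambda_iT_n(x_i)$. This is $T_n(x_1)$ with $K$ replaced by
$$u\mapsto\sum_i\lambda_iK\big(u+(x_i-x_1)/h\big).$$
The $L^1$ norm, $L^2$ norm and variation of this function are bounded in $n$, so (1) and the bound on $\delta$ persist.

By (2), the variance tends to $\sum_i\lambda_i^2\sigma^2(x_i)$, because $\int K(u)K(u+y)\,du\to0$ as $|y|\to\infty$. Lindeberg's condition follows from Lemma 4.1 at each $x_i$ and the inequality
$$\Big(\sum_iy_i\Big)^2\mathbf 1_{\{|\sum_iy_i|>\varepsilon\}}\le s^2\sum_iy_i^2\,\mathbf 1_{\{|y_i|>\varepsilon/s\}}.$$
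The proof of Theorem 4.3 now applies. □

## 5 Failure of asymptotic normality without the decay condition

Fix any bounded probability density $K$ and any bandwidth with $h_n\to0$ and $nh_n\to\infty$. We build a sequence in which a slowly changing hidden sign raises or lowers the frequency of ties near $0$. This makes the variance of $T_n(0)$ effectively random. To preserve association, the sign also moves a little mass from the far left to the far right. That mass is spread so thinly that (A) still holds.

**Scales.** Choose a $C^1$ function $\phi$ with compact support in $\mathbb R\setminus\{0\}$ such that

$$0\le\phi\le1,\qquad|\phi'|\le1,\qquad\kappa:=\int K^2(-u)\phi'(u)\,du\ne0.$$

Such a function exists. Otherwise $K^2$ would be almost everywhere constant on each half-line, and hence zero by integrability.

Choose $n_1<n_2<\cdots$ growing so fast that the numbers $\eta_r=h_{n_r}$ decrease, $\eta_{r+1}/\eta_r\to0$, $\sum_r\eta_r\le1/8$, and the functions $\phi(\cdot/\eta_r)$ have disjoint supports in $[-1/2,1/2]$. Put $L_r=rn_r$.

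**Hidden signs.** Let $\theta_j^r$, for $j\in\mathbb Z$ and $r\ge1$, be independent $\{0,1\}$-valued variables with $\mathbb P(\theta_j^r=1)=2^{-1/L_r}$. Set

$$W_j^r=2\min(\theta^r_{j+1},\ldots,\theta^r_{j+L_r})-1,\qquad\overline W_j^r=\tfrac12(W^r_{j-1}+W^r_j).$$

Each $W_j^r$ is a symmetric sign, and
$$\mathbb P(W_j^r\ne W_{j+1}^r)=1-2^{-1/L_r}\le1/L_r.$$
The variables $\overline W_j^r$ and $\overline W_l^r$ are independent when $|j-l|>L_r$. Write $W$ for the whole family $(W_j^r)$.

**Conditional marginals.** Let $p_r\le1/L_r$ be a continuous probability density supported in $[1,\infty)$. Let $f_*\ge0$ be continuous and compactly supported, equal to $1/4$ on $[-1,1]$, with integral $1-2\sum_r\eta_r$. Define random probability densities

$$f_j(t)=f_*(t)+\sum_r\eta_r\big[(1+\overline W_j^r)\,p_r(t)+(1-\overline W_j^r)\,p_r(-t)\big].$$

They equal $1/4$ on $[-1,1]$. Let $f=\mathbb Ef_j$. The distribution functions of $f_j$ and $f$ are related by

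$$F_j=F-\sum_r\eta_r\overline W_j^r\beta_r,\qquad\beta_r(t)=\int_{-\infty}^t\big(p_r(-s)-p_r(s)\big)\,ds.\tag{4}$$

Here $0\le\beta_r\le1$, $\beta_r=1$ on $[-1,1]$, and $|\beta_r'|\le1/L_r$.

**Ties.** Let $c=1/16$, and take a continuous $\tau$ with $\mathbf 1_{[-1/2,1/2]}\le\tau\le\mathbf 1_{[-1,1]}$. Put

$$\gamma_j(t)=c\,\tau(t)-c\sum_rW_j^r\phi'(t/\eta_r),\qquad\Gamma_j(t)=\int_t^\infty\gamma_j=c\int_t^\infty\tau+c\sum_r\eta_rW_j^r\phi(t/\eta_r).$$

Then $0\le\gamma_j\le2c\,\mathbf 1_{[-1,1]}$. Define

$$G_j=e^{-\Gamma_j},\qquad H_j=F_j\,e^{\Gamma_{j-1}+\Gamma_j}.$$

The function $G_j$ is a distribution function on $[-\infty,\infty)$, with an atom at $-\infty$. The function $H_j$ is a distribution function on $\mathbb R$, because $f_j\ge\gamma_{j-1}+\gamma_j$.

Let $U_j,U_j'$ be independent uniform variables on $(0,1)$, independent of the $\theta_j^r$. Using quantile functions, set

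$$A_j=H_j^{-1}(U_j),\qquad B_j=G_j^{-1}(U_j'),\qquad X_j=\max(A_j,B_{j-1},B_j).$$

**LEMMA 5.1.** *The sequence $(X_j)$ is strictly stationary, ergodic and associated.*

*Proof.* It is a shift-equivariant function of the i.i.d. sequence $(U_j,U_j',(\theta_j^r)_r)$, so it is stationary and ergodic.

For association, regard the $W_j^r$ as variables in $[-1,1]$. Since $\phi\ge0$, the function $G_j(t)$ is nonincreasing in each of them. The derivative of $H_j(t)$ with respect to $W_{j-1}^r$ or $W_j^r$ is

$$\eta_r\,e^{\Gamma_{j-1}(t)+\Gamma_j(t)}\Big(c\,F_j(t)\,\phi(t/\eta_r)-\tfrac12\beta_r(t)\Big)\le0,$$

because $\beta_r=1$ on the support of $\phi(\cdot/\eta_r)$.

Hence every $X_j$ is a nondecreasing function of the independent variables $U_i,U_i',\theta_i^r$. Nondecreasing functions of finitely many independent variables are associated [6]. The countable case follows by conditioning on finitely many of them and using martingale convergence. □

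**LEMMA 5.2.** *The sequence $(X_j)$ has marginal density $f$ and satisfies (D), (A) and (B).*

*Proof.* Given $W$, the sequence is 1-dependent, and $X_j$ has distribution function $H_jG_{j-1}G_j=F_j$. Also,

$$\mathbb P(X_j\le s,\,X_{j+1}\le t\mid W)=F_j(s)\,F_{j+1}(t)\,e^{\Gamma_j(\max(s,t))}.$$

On each side of the diagonal, this is a bounded Lipschitz function of $s$ times a bounded Lipschitz function of $t$, with nonrandom bounds. So, off the diagonal, the pair has a conditional density bounded by a constant.

Up to a null event, $X_j=X_{j+1}$ exactly when $B_j$ exceeds $A_j,A_{j+1},B_{j-1},B_{j+1}$. The conditional density on the diagonal is therefore

$$d_j=G_j'\,\frac{F_j}{G_j}\,\frac{F_{j+1}}{G_j}=\gamma_jR_j,\qquad\text{where }R_j=e^{\Gamma_j}F_jF_{j+1}.$$

The function $R_j$ is bounded and Lipschitz, with nonrandom bounds. Taking expectations,

$$d(t):=\mathbb Ed_j(t)=c\,\tau(t)\,\mathbb ER_j(t)-c\sum_r\phi'(t/\eta_r)\,\mathbb E\big[W_j^rR_j(t)\big].$$

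For a given $r$, replacing all the $W_i^r$ by $0$ changes $R_j$ by at most $C\eta_r$ and makes it independent of $W_j^r$. Hence $|\mathbb E[W_j^rR_j(t)]|\le C\eta_r$. The series thus converges uniformly, and $d$ is bounded and continuous.

For $|j-l|\ge2$ there is no mass on the diagonal, and
$$g_{1,j,l}(s,t)-f(s)f(t)=\mathrm{Cov}(f_j(s),f_l(t)).$$
This proves (D). By (4) and the independence of the different scales,

$$\sum_{l\in\mathbb Z}\sup_{s,t}\big|\mathrm{Cov}(f_j(s),f_l(t))\big|\le\sum_r(2L_r+1)\,\frac{\eta_r^2}{L_r^2}<\infty.\tag{5}$$

Consequently, by stationarity,

$$\frac1n\sum_{j,l\le n}|g_{1,j,l}-f\otimes f|=\sum_{|i|<n}\Big(1-\frac{|i|}n\Big)\,|g_{1,0,i}-f\otimes f|$$

converges uniformly to a bounded function. Only the lags $0$ and $\pm1$ charge the diagonal. So (A) and (B) hold, with

$$g_2=f+2d,\qquad g_{2,k}=f+2(1-1/k)\,d.\qquad\square$$

We shall use the following case of the central limit theorem for $m$-dependent arrays (Orey [15]; Janson [9, Theorem 1.1]). Suppose that the rows of a centred triangular array are 1-dependent, that the entries are bounded by constants tending to $0$, and that the variances of the row sums stay bounded away from $0$. Then the standardised row sums converge in distribution to $N(0,1)$.

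**THEOREM 5.3.** *Let $K$ be a bounded probability density, and let $h_n\to0$ and $nh_n\to\infty$. There is a strictly stationary, ergodic, associated sequence satisfying (D), (A) and (B) such that, for some $a\ne0$ and some subsequence $(n_r)$,*

$$\mathbb Ee^{itT_{n_r}(0)}\longrightarrow e^{-\sigma^2(0)t^2/2}\cosh(at^2),\qquad t\in\mathbb R.$$

*In particular, $T_n(0)$ does not converge in distribution to any normal law.*

*Proof.* Take the sequence constructed above, and write $n=n_r$, $h=\eta_r$ and $T=T_n(0)$. The conditional mean is

$$\mathbb E(T\mid W)=\sqrt{\frac hn}\,\sum_{j=1}^n\int K(-u)\,(f_j-f)(hu)\,du.$$

It is centred, and by (5) its variance is $O(h)$. So it tends to $0$ in $L^2$.

Next, apply the computation (2) conditionally on $W$. Only the lags $0$ and $\pm1$ contribute, so

$$v_r:=\mathrm{Var}(T\mid W)=\frac1n\sum_{j=1}^n\int K^2(-u)\,(f_j+2d_j)(hu)\,du+o(1),$$

uniformly in $W$. Fix $u\ne0$. For large $r$ we have $f_j(hu)=1/4$, $\tau(hu)=1$, and $\phi'(hu/\eta_s)=0$ for every $s\ne r$. Thus, uniformly in $j$ and $W$,
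$$d_j(hu)=c\,\big(1-W_j^r\phi'(u)\big)R_j(0)+o(1).$$
Dominated convergence gives, uniformly in $W$,

$$v_r=\frac14\int K^2+\frac{2c}n\sum_{j=1}^n\Big(\int K^2-\kappa W_j^r\Big)R_j(0)+o(1).\tag{6}$$

Since $|\kappa|\le\int K^2$, the $v_r$ are bounded and, for large $r$, bounded away from $0$.

Given $W$, the summands of $T$ are 1-dependent and bounded by $C/\sqrt{nh}$. The theorem quoted above therefore applies for almost every $W$. Taking expectations, and recalling that $\mathbb E(T\mid W)\to0$ in $L^2$, we obtain

$$\mathbb Ee^{itT}-\mathbb Ee^{-t^2v_r/2}\to0.\tag{7}$$

By the ergodic theorem, $\frac1n\sum_{j\le n}R_j(0)\to\rho:=\mathbb ER_0(0)>0$. With probability at least $1-n_r/L_r=1-1/r$, we have $W_1^r=\cdots=W_n^r$. Also $g_2(0)=1/4+2c\rho$. So (6) yields

$$v_r-\big(\sigma^2(0)-2aW_1^r\big)\to0\ \text{ in probability},\qquad a=c\kappa\rho\ne0.$$

Since $W_1^r$ is a symmetric sign, (7) gives the stated limit. It is the characteristic function of the equal mixture of $N(0,\sigma^2(0)-2a)$ and $N(0,\sigma^2(0)+2a)$, which is not normal. □

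For example, take $K=\mathbf 1_{[-1/2,1/2]}$ and $h_n=n^{-1/5}$. All the hypotheses of Theorems 4.5 and 4.6 of [14] then hold, and both conclusions fail.

The same construction shows how little room there is in (C).

**COROLLARY 5.4.** *Let $\omega(q)>0$ increase to infinity, with $\omega(q)/q$ nonincreasing, and let $h_n=\omega(n)^{1/3}/n$. Then $h_n\to0$, $nh_n\to\infty$ and $h_{n+1}/h_n\to1$. The sequence in Theorem 5.3 can be chosen so that $\Lambda(q)\le\omega(q)/q$ for all $q\ge1$.*

*Proof.* The claims about $h_n$ follow from $\omega(n)\to\infty$ and $1\le\omega(n+1)/\omega(n)\le(n+1)/n$.

For $|j-l|\ge2$, conditional independence and (4) give
$$\alpha_{j,l}=\sup_{s,t}\big|\mathrm{Cov}(F_j(s),F_l(t))\big|\le\sum_{r:\,L_r\ge|j-l|}\eta_r^2.$$

If $n_r$ grows fast enough, then
$$(\eta_rL_r)^2=r^2\omega(n_r)^{2/3}\le2^{-r-1}\omega(L_r).$$
Hence

$$\Lambda(q)\le2\sum_{r:\,L_r>q}\eta_r^2L_r\le\sum_{r:\,L_r>q}2^{-r}\,\frac{\omega(L_r)}{L_r}\le\frac{\omega(q)}q.\qquad\square$$

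Thus Theorem 4.3 holds with $\Lambda(q)=o(1/q)$ and fails with, for instance, $\Lambda(q)=O((\log q)/q)$. We leave open the borderline case $\Lambda(q)=O(1/q)$.
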